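# Frank-Wolfe with Uniform Affine Approximations beyond Separable Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The FWUA method of Cheung and Li runs Frank-Wolfe on a nonsmooth convex function, using the slope of the best uniform affine approximation on a small cube in place of the gradient. This slope exists for every convex function and on the balls of every norm, but convergence is known only for separable functions on cubes.

In this paper, we determine when the method works without separability. For $n\ge2$, it minimizes every Lipschitz convex function over every compact convex subset of $\mathbb R^n$ if and only if $n=2$ and the norm is smooth. With cubes it can fail on the trace norm ball, whatever the radii. With a smooth norm the slope is unique and continuous, which suffices in the plane. For every smooth norm in dimension three or more, however, we construct a maximum of three linear functions and a polytope with six vertices on which the method fails. It does so from every starting point, for all nonsummable step sizes and all small nonincreasing radii.

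## 1 Introduction

Consider the problem
$$
f^*=\min_{x\in\mathcal D}f(x),
$$
where $f:\mathbb R^n\to\mathbb R$ is convex and Lipschitz, $n\ge 2$, and $\mathcal D$ is a compact convex set over which linear functions are easy to minimize. The Frank-Wolfe method (FW) needs a linear model of $f$ at each iterate, and a subgradient can be too poor a model when $f$ is nonsmooth.

Cheung and Li [2017] use the affine function closest to $f$ in the uniform norm on a neighborhood of the iterate. For a separable objective, they show that its slope is the gradient of a smooth convex function close to $f$. Convergence then follows from the smooth theory. Separability thus makes the model cheap to compute, and it also supplies the proof.

We ask whether it is needed for convergence. *If the best uniform affine approximation were available for free, would FW minimize every convex function?* The cube is a natural neighborhood only for separable functions, so we allow the ball of any norm. The answer depends on the corners of the ball and on the dimension.

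| Neighborhood | $\dim\mathcal D\le2$ | $\dim\mathcal D\le 3$, with $n\ge3$ |
|---|---|---|
| ball of any nonsmooth norm | can fail (Theorem 4.2) | can fail (Theorem 4.2) |
| ball of any smooth norm | converges (Theorem 4.3) | can fail (Theorem 4.4) |

Each counterexample is a function of two linear forms plus a linear term. A single coupled pair of variables is therefore enough to break the method. All proofs are in the supplementary material.

## 2 Background

### 2.1 Frank-Wolfe with Approximate Subgradients

Write $|\cdot|$ for the Euclidean norm. A vector $\xi$ is an $\epsilon$-subgradient of $f$ at $x$, written $\xi\in\partial_\epsilon f(x)$, if
$$
f(z)\ge f(x)+\langle\xi,z-x\rangle-\epsilon\quad\text{for all }z.
$$
If $s$ minimizes $\langle\xi,\cdot\rangle$ over $\mathcal D$, then
$$
\langle\xi,s-x\rangle\le f^*-f(x)+\epsilon. \tag{1}
$$
So the model predicts progress from any point that is not nearly optimal. When $\xi$ is the gradient of a fixed smooth function, these predictions add up to a decrease of that function. For a general field of approximate subgradients they need not add up to anything.

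### 2.2 Existing Work

Nesterov [2018] showed that FW with exact subgradients can fail on $\max\{x_1,x_2\}$ over a disc; see also [Yurtsever et al., 2018]. That example uses no neighborhood, and it is the kind of failure that uniform approximation is meant to prevent. Theorem 4.2 recreates its mechanism at every positive radius. Theorem 4.4 needs a different mechanism, because there the slope is continuous.

Convergent methods for general nonsmooth objectives use other information. White [1993] and Ravi et al. [2017] optimize against a whole set of nearby subgradients, so their subproblem is no longer linear. Hazan and Kale [2012], Lan [2013] and Yurtsever et al. [2018] differentiate a smoothed objective. For fields that are not gradients, Hough [2026] proves convergence of FW when the field is monotone and $C^1$, and Harks [2026] obtains rates on polytopes under an additional coercivity condition. These results do not cover uniform slopes, which we show need not be monotone. Boudou et al. [2026] find a related loss of monotonicity for non-affine rules that aggregate gradients.

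Two ideas below come from economics. The potential in Theorem 4.4 adapts the best-response payoff that Gaunersdorfer and Hofbauer [1995] use to study Shapley's cycles in fictitious play. Theorem 4.3 uses the integrability of planar line fields, familiar from demand theory with two goods [Samuelson, 1950].

For optimality and uniqueness in multivariate Chebyshev approximation, see [Rice, 1963; Roshchina et al., 2019]. Collatz [1956] proved uniqueness of the best affine approximation for $C^1$ functions on strictly convex planar domains. Damelin et al. [2018] give a formula for convex functions on a simplex. We know of no earlier analysis of FW with uniform slopes of nonseparable functions.

### 2.3 Approximation on a general ball

Fix a norm on $\mathbb R^n$ with closed unit ball $B$. The norm is **smooth** if $B$ has exactly one supporting hyperplane at each boundary point. The $\ell_p$ norm is smooth for $1<p<\infty$ and nonsmooth for $p=1,\infty$.

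**Definition 2.1.** Let $f_\xi=f-\langle\xi,\cdot\rangle$. A **uniform slope** of $f$ at $x$ with radius $\tau>0$ is a vector $\xi$ that minimizes the oscillation
$$
\max_{x+\tau B}f_\xi-\min_{x+\tau B}f_\xi .
$$

These are exactly the slopes of the best uniform affine approximations on $x+\tau B$, since the best constant term leaves an error of half the oscillation. A minimizer exists because the oscillation is continuous and coercive in $\xi$.

## 3 Uniform Slopes of Convex Functions

### 3.1 Chebyshev Approximations

In several variables, equioscillation is replaced by a condition on convex hulls. For convex functions, the classical criterion takes the following form.

**Lemma 3.1.** *Let $W=x+\tau B$. A vector $\xi$ is a uniform slope if and only if there are maximizers $a_1,\dots,a_r$ of $f_\xi$ on $W$, and positive weights $\lambda_j$ with sum one, such that $\bar a=\sum_j\lambda_ja_j$ minimizes $f_\xi$ on $W$. In that case, for every other uniform slope $\xi'$, each $a_j$ maximizes and $\bar a$ minimizes $f_{\xi'}$ on $W$.*

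We call such points a **contact configuration**. When the ball has no corners, it forces the slope to behave well.

**Theorem 3.2.** *Suppose the norm is smooth. There is a nondecreasing function $\omega$, depending only on the norm and with $\omega(\delta)\to0$ as $\delta\to0$, such that the following hold for every convex $L$-Lipschitz $f$.*

*(a) The uniform slope is unique. We denote it by $\xi_f(x,\tau)$.*

*(b) There is a contact configuration with $\bar a$ in the interior of $x+\tau B$. In particular, $\xi_f(x,\tau)\in\partial f(\bar a)$.*

*(c) $|\xi_f(x',\tau')-\xi_f(x,\tau)|\le L\,\omega\big((|x'-x|+|\tau'-\tau|)/\tau\big)$.*

### 3.2 Loss of Monotonicity

Theorem 3.2 makes the slope look like the gradient of a smoothing of $f$. Yet for every smooth norm on the plane, it can fail to be the gradient of any convex function.

**Theorem 3.3.** *For every smooth norm on $\mathbb R^2$, there are a function $g(z)=\max_{i\le3}\langle g_i,z\rangle$ with $0\in\operatorname{int}\operatorname{conv}\{g_1,g_2,g_3\}$, a point $y_0$ and an invertible matrix $M$, such that $\xi(y)=\xi_g(y,1)$ has the following properties.*

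*(a) $\xi(y_0)=0$, and $\langle Mv,v\rangle<0$ for some $v$.*

*(b) For every $\eta>0$ there are $\rho>0$ and a compactly supported $\eta$-Lipschitz map $e:\mathbb R^2\to\mathbb R^2$ with $e(y_0)=0$, such that*
$$
\xi(y)=M(y-y_0)+e(y)\quad\text{whenever }|\xi(y)|\le\rho .
$$

By continuity, the identity in (b) holds near $y_0$. Hence $\xi$ has derivative $M$ at $y_0$ and is not monotone. Part (b) is also global: it describes every point at which the slope is small. This is what will give failure from all starting points.

## 4 FWUA and Convergence

Algorithm 1 is the method of Cheung and Li with the norm, the step sizes and the radii left free. Unless stated otherwise, steps and radii may depend on the run, and ties may be broken arbitrarily.

> **Algorithm 1: FWUA for a general norm**
>
> Choose $x_0\in\mathcal D$. For $k=0,1,2,\dots$:
> 1. Choose $\tau_k>0$ and a uniform slope $\xi_k$ of $f$ at $x_k$ with radius $\tau_k$.
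> 2. Let $s_k$ be an extreme point of $\mathcal D$ minimizing $\langle\xi_k,\cdot\rangle$.
> 3. Choose $\alpha_k\in[0,1]$ and set $x_{k+1}=x_k+\alpha_k(s_k-x_k)$.

**Assumption 4.1.** The schedule has the following properties.

(a) $\sum_k\alpha_k=\infty$.

(b) The radii are eventually nonincreasing, with limit $\tau_\infty\ge0$.

(c) $\alpha_k/\tau_k\to0$.

With $\alpha_k=2/(k+2)$, this covers radii that are eventually frozen, as in Cheung and Li's theorem. It also covers $\tau_k=(k+1)^{-q}$ for $0<q<1$.

### 4.1 Nonsmooth Norms

Two opposite corners of the ball can carry all of the approximation error. In the directions across the chord joining them, the uniform slope is then an ordinary subgradient, however large the radius.

**Theorem 4.2.** *Suppose the norm is not smooth. There are a piecewise linear convex $f$, triangles $\mathcal D_\gamma$ for $\gamma\ge1$, and a common vertex $x_0$ with the following property. For any step sizes fixed in advance, and for all but countably many $\gamma$, every run from $x_0$ on $\mathcal D_\gamma$ satisfies*
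$$
f(x_k)-f^*\ge\tfrac18\quad\text{for all }k,
$$
*whatever the radii. No ties occur along these runs.*

### 4.2 Smooth Norms and Planar Domains

In the plane, the curves orthogonal to the slope field stay close to the level curves of $f$. By (1), small FW steps cross them in one direction only. This replaces the missing smoothed objective.

**Theorem 4.3.** *Suppose the norm is smooth, $f$ is convex and $L$-Lipschitz, and $\dim\mathcal D\le2$. For every $\varepsilon>0$ there is $\bar\tau>0$, depending only on $\varepsilon$, $L$, $\operatorname{diam}\mathcal D$ and the norm, such that every run satisfying Assumption 4.1 with $\tau_\infty<\bar\tau$ has*
$$
\limsup_{k\to\infty}f(x_k)\le f^*+\varepsilon .
$$
*In particular, $f(x_k)\to f^*$ if $\tau_\infty=0$.*

### 4.3 Smooth Norms in Higher Dimensions

With a third dimension, we can place the optimum in a thin triangular face along the direction $v$ of Theorem 3.3. Steps toward the vertices of that face drive the slope away from the values that select them. Vertices outside the face are then chosen too often.

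**Theorem 4.4.** *Suppose the norm is smooth and $n\ge3$. There are a maximum $f$ of three linear functions, a three-dimensional polytope $\mathcal D$ with six vertices, and $c>0$ with the following property. Every run, from any starting point, that satisfies Assumption 4.1(a) and (b) with $\tau_\infty<c$ has*
$$
\liminf_{k\to\infty}f(x_k)\ge f^*+c .
$$
*If instead $\alpha_0=1$ and $c>\tau_0\ge\tau_1\ge\cdots$, then $f(x_k)\ge f^*+c$ for all $k\ge1$, with no condition on the later step sizes.*

The instance does not depend on the schedule. Neither line search nor step sizes chosen with full knowledge of the problem can help. Together, the three theorems answer our question.

**Corollary 4.5.** *Fix a norm on $\mathbb R^n$, $n\ge2$, and sequences $\alpha_k,\tau_k$ satisfying Assumption 4.1 with $\tau_\infty=0$. Then $f(x_k)\to f^*$ for all Lipschitz convex $f$, all compact convex $\mathcal D$ and all runs if and only if $n=2$ and the norm is smooth.*

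## 5 Examples

### 5.1 Cubes and the Trace Norm Ball

Theorem 4.2 carries over to the original setting of FWUA. Take matrices with at least two columns, entrywise $\ell_\infty$ neighborhoods, the unit trace norm ball, and $\alpha_k=2/(k+2)$. Write $(a,b)$ for the matrix whose first row begins with $a,b$ and whose other entries are zero. Let
$$
S^+=-\frac{(5,3)}{\sqrt{34}},\qquad S^-=-\frac{(3,5)}{\sqrt{34}},\qquad X^\circ=\lambda S^++(1-\lambda)S^-,
$$
with $\lambda\in(0,1)$ irrational. With $Y=X-X^\circ$, define
$$
f(X)=\tfrac12|Y_{11}+Y_{12}|+\tfrac14|Y_{11}-Y_{12}|+Y_{11}+Y_{12}.
$$

This is a translate of the function in the proof of Theorem 4.2. By that proof, at any point of $[S^+,S^-]$ other than $X^\circ$, and at any radius, the uniform slope is $(5,3)/4$ or $(3,5)/4$. These slopes select $S^+$ and $S^-$. Starting from $S^+$, every iterate is therefore a rational convex combination of $S^+$ and $S^-$, and has $f\ge0$. But $X^\circ$ is interior to the ball, so $X^\circ-(t,t)$ is feasible for small $t>0$, and its value is $-t$.

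### 5.2 Euclidean Balls

For the Euclidean norm, the construction in Theorem 3.3 can use $u_1=(1,0)$, $u_2=(-\frac45,-\frac35)$, $u_3=(0,1)$ and $p=(\frac{35}{36},0)$. It gives
$$
g(z)=\max\Big\{36z_1,\ -\tfrac9{20}z_1-\tfrac{27}{80}z_2,\ z_2\Big\},\qquad M=\frac1{64}\begin{pmatrix}1548&-7\\-756&57\end{pmatrix}.
$$
At $v=(1,5)$, $(1,6)$ and $(1,7)$, the values of $64\langle Mv,v\rangle$ are $-842$, $-978$ and $-1000$. Put $d_1=(1,5)/8$, $d_2=(1,7)/8$ and $d_3=-(1,6)/8$. For every sufficiently small $\mu>0$, Theorem 4.4 holds in $\mathbb R^3$ with
$$
f(z,w)=g(z)+w,\qquad\mathcal D=\operatorname{conv}\{(d_i,0),\ (2d_i,\mu):i=1,2,3\}.
$$

## 6 Conclusion

Separability is needed for more than computing the uniform affine approximation. Without it, an exact best approximation guarantees convergence of FW only for smooth norms and planar domains. In dimension three, no choice of norm repairs the method.

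Two questions remain. The proof of Theorem 4.3 uses compactness and gives no explicit rate. Theorem 4.4 does not cover rules that keep enlarging the radius, or that change the shape of the neighborhood during the run.

---

# Supplementary Material

## Proof of Lemma 3.1

Suppose $\xi$ has a contact configuration. For any $\xi'$, the oscillation of $f_{\xi'}$ on $W$ is at least
$$
\sum_j\lambda_jf_{\xi'}(a_j)-f_{\xi'}(\bar a)=\sum_j\lambda_jf(a_j)-f(\bar a).
$$
The right side is the oscillation of $f_\xi$, so $\xi$ is a uniform slope. Equality for $\xi'$ forces each $a_j$ to maximize $f_{\xi'}$ and $\bar a$ to minimize it.

Conversely, let $A$ and $Z$ be the sets of maximizers and minimizers of $f_\xi$ on $W$. Both $\operatorname{conv}A$ and $Z$ are compact and convex. If they are disjoint, choose $\eta$ with $\min_A\langle\eta,\cdot\rangle>\max_Z\langle\eta,\cdot\rangle$. By Danskin's formula, the oscillation of $f_{\xi+t\eta}$ has right derivative $\max_Z\langle\eta,\cdot\rangle-\min_A\langle\eta,\cdot\rangle<0$ at $t=0$. So $\xi$ is not a uniform slope. ∎

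## Proof of Theorem 3.2

**(a) and (b).** Both are immediate if $f$ is affine on $W=x+\tau B$. Otherwise, take a uniform slope $\xi$ and a contact configuration. The convex function $f_\xi$ is nonconstant on $W$, so its maximizer $a_1$ lies on $\partial W$. Let $\nu$ be the unique outer unit normal there, and take $\sigma\in\partial f(a_1)$. For $z\in W$,
$$
\langle\sigma-\xi,z-a_1\rangle\le f_\xi(z)-f_\xi(a_1)\le0 .
$$
Thus $\sigma-\xi=t\nu$ for some $t\ge0$. The last inequality is strict at $z=\bar a$, so
$$
\langle\nu,\bar a-a_1\rangle<0. \tag{2}
$$

If $\bar a$ were on $\partial W$, a supporting hyperplane at $\bar a$ would contain every $a_j$. Its normal would be $\nu$, contradicting (2). So $\bar a$ is interior and is a global minimizer of $f_\xi$. This proves (b).

Let $\xi'$ be another uniform slope. It has the same contact configuration, so $\sigma-\xi'=t'\nu$ for some $t'$. Equality of the two oscillations gives
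$$
0=\langle\xi-\xi',\bar a-a_1\rangle=(t'-t)\langle\nu,\bar a-a_1\rangle .
$$
By (2), $t=t'$, and so $\xi=\xi'$.

**(c).** The class $\mathcal F$ of convex 1-Lipschitz functions vanishing at $0$ is compact under locally uniform convergence. The map $(\phi,u,t)\mapsto\xi_\phi(u,t)$ on $\mathcal F\times\mathbb R^n\times(0,\infty)$ is bounded by (b). Its graph is closed, by (a) and the joint continuity of the oscillation. Hence it is continuous. By compactness,
$$
\omega(\delta)=\sup\big\{|\xi_\phi(u,t)-\xi_\phi(0,1)|:\phi\in\mathcal F,\ t>0,\ |u|+|t-1|\le\delta\big\}
$$
tends to zero with $\delta$. Apply this to $\phi(u)=(f(x+\tau u)-f(x))/(L\tau)$. ∎

## Proof of Theorem 3.3

Let $Q$ be the unit ball and $h$ its support function. For $\nu\ne0$, the set $\partial h(\nu)$ is the face of $Q$ exposed by $\nu$. Since $Q$ has at most countably many edges, $h$ is differentiable outside countably many rays. At a point $\nu$ of differentiability, the sets $\partial h(\nu')$ converge to $\nabla h(\nu)$ as $\nu'\to\nu$.

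**Step 1: the construction.** Choose linearly independent $\nu_1,\nu_3$ at which $h$ is differentiable. Put $\nu_2=-\nu_1-t\nu_3$, with $t>0$ chosen so that $h$ is also differentiable at $\nu_2$. The three vectors positively span the plane. Let $u_i=\nabla h(\nu_i)$.

By smoothness, different directions expose different points. So the $u_i$ are distinct extreme points and form a triangle. Also $u_3\ne-u_1=\nabla h(-\nu_1)$, which gives $\langle\nu_1,u_3\rangle>\langle\nu_1,-u_1\rangle$. As $t\to0$, we have $u_2\to-u_1$. We can therefore fix $t$ with $\langle\nu_1,u_2-u_3\rangle\ne0$, and then choose $\sigma\in\mathbb R$ such that
$$
v=u_1-u_2+\sigma(u_2-u_3)\quad\text{satisfies}\quad\langle\nu_1,v\rangle<0 .
$$

For $p$ in the interior of the triangle $u_1u_2u_3$, define $g_i$ and $M$ by
$$
g_i=\frac{\nu_i}{\langle\nu_i,u_i-p\rangle},\qquad M^\top(u_i-u_j)=g_i-g_j .
$$
The denominators are positive, so the $g_i$ form a triangle with $0$ in its interior, and $M$ is invertible. We have
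$$
\langle Mv,v\rangle=\langle g_1-g_2+\sigma(g_2-g_3),v\rangle .
$$
As $p\to u_1$, the vectors $g_2,g_3$ stay bounded while $\langle g_1,v\rangle\to-\infty$. Fix $p$ with $\langle Mv,v\rangle<0$.

Set $y_0=-p$ and $a_i=u_i-p$. Then
$$
\langle g_i,a_i\rangle=1>\langle g_i,a_j\rangle\ \ (j\ne i),\qquad0\in\operatorname{int}\operatorname{conv}\{a_1,a_2,a_3\}. \tag{3}
$$
On $y_0+Q$, the points $a_i$ maximize $g$ and the origin minimizes it. Lemma 3.1 gives $\xi(y_0)=0$, which proves (a).

**Step 2: small slopes have three contacts.** Define
$$
H_i(y,\xi)=\max_{z\in y+Q}\langle g_i-\xi,z\rangle=\langle g_i-\xi,y\rangle+h(g_i-\xi).
$$
We claim that $H_1=H_2=H_3$ at $(y,\xi(y))$ whenever $|\xi(y)|$ is small enough.

If $\xi(y)$ is interior to the triangle $g_1g_2g_3$, then $0$ is the only global minimizer of $g-\langle\xi(y),\cdot\rangle$. By Theorem 3.2(b), $-y\in\operatorname{int}Q$, and $0$ is a convex combination of maximizers of this function on $y+Q$.

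Suppose the claim fails. Then there is a convergent sequence $y_m\to y$ with $\xi_m=\xi(y_m)\to0$, along which one fixed index does not attain $\max_iH_i(y_m,\xi_m)$. This step treats the indices symmetrically, so let that index be 3.

The maximizers then lie in the sets $y_m+\partial h(g_i-\xi_m)$ for $i=1,2$, which converge to $y+u_i$. Hence $-y\in[u_1,u_2]$. By continuity $\xi(y)=0$, so $-y$ is interior to $Q$ and is neither $u_1$ nor $u_2$. Both indices 1 and 2 must therefore attain the maximum for large $m$. In the limit, $H_1=H_2\ge H_3$ at $(y,0)$.

Put $b=-y-p\in[a_1,a_2]$. Since $H_i(y,0)=1-\langle g_i,b\rangle$,
$$
\langle g_1,b\rangle=\langle g_2,b\rangle\le\langle g_3,b\rangle .
$$
Let $q$ solve $\langle g_1,q\rangle=\langle g_2,q\rangle=1$. Positive spanning gives $\langle g_3,q\rangle<0$. The last display therefore says that $b=\kappa q$ with $\kappa\le0$.

Now consider the wedge $\{z:\langle g_1,z\rangle\le1,\ \langle g_2,z\rangle\le1\}$, whose apex is $q$. By (3), $a_1$ and $a_2$ lie on its two boundary rays and differ from $q$. The point $a_3$ lies in the wedge but outside the triangle $qa_1a_2$, because $\langle g_3,\cdot\rangle<1$ on that triangle. So the line through $a_1$ and $a_2$ strictly separates $q$ from $a_3$, and hence from $0$. As $b$ is on this line, $0<\kappa<1$. This contradiction proves the claim.

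**Step 3: solving for the slope.** Write
$$
h(g_i-\xi)=h(g_i)-\langle u_i,\xi\rangle+r_i(\xi).
$$
Here $r_i(0)=0$. Since $\partial h(g_i-\xi)\to u_i$ as $\xi\to0$, the Lipschitz constant of $r_i$ on $|\xi|\le2\rho$ tends to zero with $\rho$. The equations $H_i(y,\xi)=H_j(y,\xi)$ become
$$
\langle u_i-u_j,\ M(y-y_0)-\xi\rangle=r_j(\xi)-r_i(\xi).
$$
Equivalently, $M(y-y_0)=\xi+E(\xi)$, where $E(0)=0$ and $E$ has Lipschitz constant $\epsilon_\rho\to0$ on $|\xi|\le2\rho$.

Multiply $E$ by the cutoff $\min\{1,\max\{0,2-|\xi|/\rho\}\}$. The result $\tilde E$ is compactly supported, is $3\epsilon_\rho$-Lipschitz, and equals $E$ on $|\xi|\le\rho$. For small $\rho$, the contraction principle shows that $I+\tilde E$ has an inverse $I+E'$. The map $E'$ is compactly supported, vanishes at $0$, and has Lipschitz constant at most $3\epsilon_\rho/(1-3\epsilon_\rho)$. By Step 2, part (b) holds with $e(y)=E'(M(y-y_0))$ once $\rho$ is small enough. ∎

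## Proof of Theorem 4.2

Identify slopes with linear functionals. Since the norm is not smooth, there are $a\in\partial B$ and distinct functionals $p,q$ of dual norm one with $p(a)=q(a)=1$. Put $\ell=(p+q)/2$ and $m=(p-q)/2$. Then
$$
\ell(a)=1,\qquad m(a)=0,\qquad|\ell(u)|+|m(u)|=\max\{|p(u)|,|q(u)|\}\le1\quad(u\in B).
$$
The functionals $\ell$ and $m$ are independent, so there is $d$ with $\ell(d)=0$ and $m(d)=1$. Define
$$
f=|\ell|+\tfrac12|m|+2\ell,\qquad\mathcal D_\gamma=\operatorname{conv}\{-d,\ \gamma d,\ -a/8\},\qquad x_0=-d .
$$
On the line $\mathbb Rd$ we have $f\ge0$, whereas $f(-a/8)=-1/8$. It suffices to show that the iterates stay on this line.

Let $x=td$ with $t>0$, and put $\xi^\pm=2\ell\pm m/2$. For $u\in\tau B$,
$$
0\le f_{\xi^+}(x+u)=|\ell(u)|+\max\{0,-t-m(u)\}\le\tau .
$$
The lower bound is attained at $u=0$ and the upper bound at $u=\pm\tau a$. This is a contact configuration, so $\xi^+$ is a uniform slope.

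By Lemma 3.1, any uniform slope $\xi$ has $x$ as a minimizer of $f_\xi$ on the ball. Hence $\xi\in\partial f(x)=\xi^++[-1,1]\ell$. It also satisfies $f_\xi(x+\tau a)=f_\xi(x-\tau a)$, which forces $\xi=\xi^+$. In the same way, $\xi^-$ is the only uniform slope when $t<0$.

At the three vertices, $\xi^+$ takes the values $-\frac12,\frac\gamma2,-\frac14$, and $\xi^-$ takes the values $\frac12,-\frac\gamma2,-\frac14$. So at any nonzero point of the line, the algorithm selects $-d$ or $\gamma d$, without ties.

Up to and including a first visit to $0$, each iterate therefore equals $-\lambda d+(1-\lambda)\gamma d$, with $\lambda$ in a countable set determined by the step sizes. This point is $0$ only if $\gamma=\lambda/(1-\lambda)$. Excluding these countably many values of $\gamma$ completes the proof. ∎

## Proof of Theorem 4.3

We first prove a statement about continuous paths. For $0<c\le1$, put $H=2+1/c$ and $R=[-1,1]\times[-H,H]$.

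**Lemma S.1.** *For every $c\in(0,1]$ there is $\epsilon>0$ such that, for every modulus of continuity $\omega_0$, there is $T>0$ with the following property. Let $\phi:\mathbb R^2\to\mathbb R$ be convex and 1-Lipschitz. Let $\zeta:R\to\mathbb R^2$ have modulus $\omega_0$ and satisfy*
$$
|\zeta|\le1,\qquad\zeta_2\ge c,\qquad\zeta(y)\in\partial_\epsilon\phi(y).
$$
*Let $y:[0,T]\to\mathbb R^2$ be 1-Lipschitz, with $y(0)=0$ and $\langle\zeta(y),\dot y\rangle\le-c$ at almost all times when $y\in R$. Then $y$ reaches $\partial R$, and $\phi(y)\le\phi(0)-c^2/4$ at the first such time.*

**Proof.** Normalize $\phi(0)=0$ and put $q=\zeta_1/\zeta_2$, so that $|q|\le1/c$. Since $\zeta_2\le1$, the hypothesis on the path gives
$$
\dot y_2+q(y)\dot y_1\le-c. \tag{4}
$$

*Step 1: a barrier.* By Peano's theorem, applied on each side of $0$, there is $\beta:[-1,1]\to\mathbb R$ with
$$
\beta(0)=0,\qquad\beta'(a)=-q(a,\beta(a))-\tfrac c2\operatorname{sgn}a\quad(a\ne0).
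$$
It exists on the whole interval because $|\beta'|\le H-1$, and hence $|\beta|\le H-1$.

Let $\Delta(t)=y_2(t)-\beta(y_1(t))$, up to the first time that $y$ reaches $\partial R$. The one-sided derivatives of $\beta$ are everywhere within $c/2$ of $-q(a,\beta(a))$. By (4), almost everywhere,
$$
\dot\Delta\le-\tfrac c2+|q(y)-q(y_1,\beta(y_1))| .
$$
By uniform continuity, the right side is negative when $|\Delta|$ is small. Since $\Delta(0)=0$, it follows that $\Delta\le0$. The path stays below the barrier.

*Step 2: $\phi$ decreases along the barrier.* We claim that if $\epsilon$ is small enough in terms of $c$ alone, then
$$
\phi(a,\beta(a))\le-\frac{c^2}2|a|+\frac{c^2}8\qquad(|a|\le1). \tag{5}
$$
Otherwise there are counterexamples $\phi_m,\zeta_m,q_m,\beta_m$ with $\epsilon_m\to0$. Along a subsequence, $\phi_m\to\phi$ locally uniformly and $\beta_m\to\beta$ uniformly. Here $\phi$ is convex and $\beta$ is Lipschitz.

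For $z\in R$, define
$$
G(z)=\{\sigma\in\partial\phi(z):\sigma_2\ge c\},\qquad I(z)=\{\sigma_1/\sigma_2:\sigma\in G(z)\}.
$$
If $z_m\to z$, every limit point of $\zeta_m(z_m)$ lies in $G(z)$. Thus $G(z)$ is nonempty, compact and convex, and its continuous image $I(z)$ is a compact interval.

Fix $a\in(0,1)$ at which both $\beta$ and $\psi=\phi(\cdot,\beta(\cdot))$ are differentiable, and put $z=(a,\beta(a))$. Given $\eta>0$, the value $q_m(a',\beta_m(a'))$ is within $\eta$ of $I(z)$ for all $a'$ near $a$ and all large $m$. Since $I(z)$ is an interval, the same holds for averages over $a'$. Integrating the equation for $\beta_m$ and passing to the limit gives $-\beta'(a)-c/2\in I(z)$. So some $\sigma\in G(z)$ satisfies
$$
\sigma_1+\sigma_2\beta'(a)=-\tfrac c2\sigma_2\le-\tfrac{c^2}2 .
$$
The function $a'\mapsto\psi(a')-\sigma_1a'-\sigma_2\beta(a')$ is minimized at $a$, because $\sigma\in\partial\phi(z)$. Therefore $\psi'(a)=\sigma_1+\sigma_2\beta'(a)\le-c^2/2$.

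This holds for almost every $a\in(0,1)$, and the case $a<0$ is symmetric. Hence $\psi(a)\le-c^2|a|/2$. By uniform convergence, (5) holds for large $m$, a contradiction. Fix $\epsilon\le c^2/8$ for which (5) holds.

*Step 3: the path reaches $\partial R$.* Suppose no $T$ suffices. Then there are fields $\zeta_m$ with modulus $\omega_0$, and corresponding paths that stay in $R$ for time $m$. By the Arzelà–Ascoli theorem, a subsequence of the ratios $q_m$ converges uniformly. Choose a smooth compactly supported $\tilde q$ on $\mathbb R^2$ with $|\tilde q-q_m|\le c/2$ on $R$ for all large $m$ in this subsequence.

Let $U(a,b)$ be the value at $0$ of the solution of $u'(s)=-\tilde q(s,u(s))$ with $u(a)=b$. Then $U$ is smooth, $\partial_2U>0$ and $\partial_1U=\tilde q\,\partial_2U$. By (4), along these paths,
$$
\frac d{dt}U(y)=\partial_2U(y)\,\big(\dot y_2+\tilde q(y)\dot y_1\big)\le-\frac c2\min_R\partial_2U<0 .
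$$
This cannot continue for arbitrarily long times, because $U$ is bounded on $R$.

*Step 4: the value at the exit point.* Let $(a,b)$ be the first point of the path on $\partial R$. Step 1 gives $b\le\beta(a)$. Either $|a|=1$, or $b=-H$ and so $\beta(a)-b\ge1$. The $\epsilon$-subgradient inequality at $(a,b)$ and (5) give
$$
\phi(a,b)\le\phi(a,\beta(a))-c(\beta(a)-b)+\epsilon\le-\frac{c^2}2|a|-c(\beta(a)-b)+\frac{c^2}4\le-\frac{c^2}4 .\qquad∎
$$

**Proof of Theorem 4.3.** Rescale the variables, the objective and the norm so that $L=1$, $\operatorname{diam}\mathcal D\le1$, and $B$ lies in the Euclidean unit ball. Theorem 3.2(b) then gives
$$
|\xi_f(x,\tau)|\le1,\qquad\xi_f(x,\tau)\in\partial_{2\tau}f(x). \tag{6}
$$

Fix $c\in(0,1]$ with $5c\le\varepsilon$. Take $\epsilon$ from Lemma S.1, put $N=2/\epsilon$, and take $T$ for the modulus $\omega(N\,\cdot)$. Choose $\delta\in(0,1)$ with $\omega(2\delta)\le c$, and set
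$$
\kappa=\frac{Nc^2}8,\qquad S=NT+1,\qquad A=\frac{\kappa+S}\delta,\qquad\bar\tau=\frac c{2N(H+1)+S+A+2}.
$$
From some index $k_0$ on, the radii are nonincreasing, $\tau_j<\bar\tau$, and $\alpha_j\le\min\{\delta,\kappa\}\tau_j$. Let $V_j=f(x_j)+A\tau_j$, and let $x^*$ be a minimizer of $f$ on $\mathcal D$.

*Claim.* If $k\ge k_0$ and $f(x_k)\ge f^*+4c$, then some $l>k$ satisfies
$$
\sum_{j=k}^{l-1}\alpha_j\le S\tau_k,\qquad V_l\le V_k-\kappa\tau_k. \tag{7}
$$

To prove this, put $r=N\tau_k$, and let $l'$ be the first index with $\sum_{j=k}^{l'-1}\alpha_j\ge rT$. This sum is at most $S\tau_k$. If $\tau_{l'}<(1-\delta)\tau_k$, then $V_{l'}\le V_k+S\tau_k-A\delta\tau_k$, and $l=l'$ works. Assume from now on that $\tau_{l'}\ge(1-\delta)\tau_k$.

Since $\dim\mathcal D\le2$, there is a linear isometry $P:\mathbb R^2\to\mathbb R^n$ with $\mathcal D\subset x_k+P\mathbb R^2$ and with $P(0,1)$ a positive multiple of $x_k-x^*$. Define
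$$
\phi(y)=\frac{f(x_k+rPy)}r,\qquad\zeta(y)=P^\top\xi_f(x_k+rPy,\tau_k).
$$
By (6), $|\zeta|\le1$ and $\zeta(y)\in\partial_\epsilon\phi(y)$. By Theorem 3.2(c), $\zeta$ has modulus $\omega(N\,\cdot)$. For $x=x_k+rPy$ with $y\in R$,
$$
\langle\xi_f(x,\tau_k),x_k-x^*\rangle\ge f(x)-f^*-2\tau_k-|x-x_k|\ge4c-2\tau_k-2r(H+1)\ge c .
$$
As $|x_k-x^*|\le1$, this gives $\zeta_2\ge c$ on $R$.

Let $x(t)=x_k+rPy(t)$ follow the polygon through the iterates, spending time $\alpha_j/r$ on $[x_j,x_{j+1}]$. On that segment $P\dot y=s_j-x_j$, so $|\dot y|\le1$. For $k\le j<l'$, (1) and (6) give
$$
\langle\xi_j,s_j-x_j\rangle\le-4c+(S+2)\tau_k\le-3c .
$$
For $x$ on the same segment, $|\xi_f(x,\tau_k)-\xi_j|\le\omega(2\delta)\le c$. Hence $\langle\zeta(y),\dot y\rangle\le-c$.

Lemma S.1 now gives a point of some segment $[x_{l-1},x_l]$, with $k<l\le l'$, at which $f\le f(x_k)-2\kappa\tau_k$. Since $\alpha_{l-1}\le\kappa\tau_k$ and $\tau_l\le\tau_k$, we obtain (7). This proves the claim.

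Divide the run after $k_0$ into consecutive blocks. A block starting at $k$ is given by (7) if $f(x_k)\ge f^*+4c$, and is a single step otherwise. A block of the first kind lowers $V$ by at least $\kappa/S$ times the sum of its step sizes. Since $V\ge f^*$ and $\sum_j\alpha_j=\infty$, a block of the second kind must occur.

Every block of the second kind ends with $V\le f^*+4c+(1+A)\bar\tau$, and blocks of the first kind preserve this bound at their ends. Within any block, $f$ rises by at most $S\bar\tau$. Thus, for all large $j$,
$$
f(x_j)\le f^*+4c+(1+A+S)\bar\tau\le f^*+5c .\qquad∎
$$

## Proof of Theorem 4.4

**The objective.** Write $x=(z,w,x')\in\mathbb R^2\times\mathbb R\times\mathbb R^{n-3}$, and let $Q$ be the projection of $B$ onto the $z$-plane. It is the ball of a smooth norm, since two normals at a boundary point of $Q$ would lift to two normals at a point of $B$. Apply Theorem 3.3 to $Q$, and set
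$$
f(x)=g(z)+w .
$$

Take a contact configuration for $g$ on $z+\tau Q$, and lift each of its maximizers to $x+\tau B$. The convex combination of the lifts projects to the minimizer, so the lifts form a contact configuration for $f$. By uniqueness and the positive homogeneity of $g$,
$$
\xi_f(x,\tau)=\big(\xi(z/\tau),\,1,\,0\big). \tag{8}
$$

**The domain.** Let $d_1,d_2,d_3$ be a common positive multiple of $v+tv^\perp$, $v-tv^\perp$ and $-v$, where $v^\perp$ is $v$ rotated by a right angle. For small $t>0$ and a small multiple, there is $\theta>0$ with
$$
|d_i|\le1,\qquad\langle Md_i,d_i\rangle\le-2\theta,\qquad0\in\operatorname{int}\operatorname{conv}\{d_1,d_2,d_3\}.
$$
Take $\rho$ and $e$ from Theorem 3.3(b) with $\eta=\theta$. Choose $\mu>0$ so small that $\max_i\langle-\xi,d_i\rangle\le\mu$ implies $|\xi|\le\rho$. Let $\mathcal D$ be the convex hull of the three *lower* vertices $(d_i,0,0)$ and the three *upper* vertices $(2d_i,\mu,0)$. Since $f\ge0$ on $\mathcal D$ and $0\in\mathcal D$, we have $f^*=0$.

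**The potential.** On $\mathbb R^2\times[0,\infty)$, define
$$
X(z,\tau)=M(z-\tau y_0)+\tau e(z/\tau),\qquad\Psi(z,\tau)=\max_i\langle-X(z,\tau),d_i\rangle,
$$
with $X(z,0)=Mz$. Both maps are positively homogeneous in $(z,\tau)$.

The term $\tau e(z/\tau)$ is $\theta$-Lipschitz in $z$. Its derivative in $\tau$ is bounded almost everywhere by $\sup|e|+\theta\sup\{|y|:y\in\operatorname{supp}e\}$. So for some $\Lambda>0$,
$$
|\Psi(z,\tau)-\Psi(z',\tau')|\le\Lambda\big(|z-z'|+|\tau-\tau'|\big). \tag{9}
$$

Put $A=(\theta+2\Lambda)/\mu$. We claim that every step satisfies
$$
\Psi\big(z_{k+1},(1-\alpha_k)\tau_k\big)+Aw_{k+1}\ge(1-\alpha_k)\big(\Psi(z_k,\tau_k)+Aw_k\big)+\alpha_k\theta. \tag{10}
$$

Suppose first that an upper vertex is selected. By homogeneity and (9), the first term on the left is at least $(1-\alpha_k)\Psi(z_k,\tau_k)-2\Lambda\alpha_k$. Also $w_{k+1}=(1-\alpha_k)w_k+\alpha_k\mu$. The choice of $A$ gives (10).

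Suppose next that the lower vertex $(d_i,0,0)$ is selected. Write $\xi=\xi(z_k/\tau_k)$ and $m=\max_j\langle-\xi,d_j\rangle$. By (8), the best lower vertex has value $-m$ in the linear subproblem, and the best upper vertex has value $-2m+\mu$. Thus $i$ attains the maximum defining $m$, and $m\le\mu$.

It follows that $|\xi|\le\rho$, so Theorem 3.3(b) gives $X(z_k,\tau_k)=\tau_k\xi$. Hence $i$ also attains the maximum defining $\Psi(z_k,\tau_k)$. Using this index as a lower bound after the step,
$$
\begin{aligned}
\Psi\big(z_{k+1},(1-\alpha_k)\tau_k\big)
&\ge-\big\langle X\big((1-\alpha_k)z_k+\alpha_kd_i,\ (1-\alpha_k)\tau_k\big),d_i\big\rangle\\
&\ge(1-\alpha_k)\Psi(z_k,\tau_k)-\alpha_k\langle Md_i,d_i\rangle-\alpha_k\theta|d_i|^2\\
&\ge(1-\alpha_k)\Psi(z_k,\tau_k)+\alpha_k\theta .
\end{aligned}
$$
Here $w_{k+1}=(1-\alpha_k)w_k$, so (10) holds again.

**The gap.** Let $J_k=\Psi(z_k,\tau_k)+Aw_k-\Lambda\tau_k$. When $\tau_{k+1}\le\tau_k$,
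$$
|\tau_{k+1}-(1-\alpha_k)\tau_k|\le\tau_k-\tau_{k+1}+\alpha_k\tau_k .
$$
Together with (9) and (10), this yields
$$
J_{k+1}\ge(1-\alpha_k)J_k+\alpha_k(\theta-2\Lambda\tau_k).
$$
On the other hand, $g(z)$ is at least a positive multiple of $|z|$, and $w_k\ge0$. By (9), there is a constant $C>0$ such that
$$
J_k\le\Lambda|z_k|+Aw_k\le Cf(x_k).
$$

Set $c=\min\{\theta/(4\Lambda),\ \theta/(2C)\}$. Whenever $\tau_{k+1}\le\tau_k<c$,
$$
\frac\theta2-J_{k+1}\le(1-\alpha_k)\Big(\frac\theta2-J_k\Big).
$$
If this holds for all large $k$ and $\sum_k\alpha_k=\infty$, then $\liminf_kJ_k\ge\theta/2$. If it holds for all $k$ and $\alpha_0=1$, then $J_k\ge\theta/2$ for every $k\ge1$. Both statements of the theorem now follow from $f(x_k)\ge J_k/C$. ∎
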